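# Accelerated and Dimension-Free Convergence of the Feature Generating Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The Feature Generating Machine (FGM) of Tan, Tsang and Wang selects $B$ features per scan of the data and then solves a small subproblem. Its authors proved global convergence, and Frank–Wolfe theory supplies the rate $O(1/t)$. We show that the unmodified algorithm obeys a stronger bound, although it uses no momentum. On every dataset, its objective after $t$ iterations exceeds that of any vector $w$ by at most
$$O\Big(\frac{\Lambda\|w\|^2\ln t}{t^2}+\frac{\Lambda\|w\|_1^2}{Bt}\Big),$$
where $\Lambda$ depends on the data only through the largest eigenvalue of $B$ features. The logarithm disappears when $\Lambda$ is large, and neither term can then be improved by more than a constant factor. We also prove linear convergence down to a level set by the small weights of the solution. When the solution has few large weights relative to $B$, the time scale of this phase is $\sqrt{\Lambda\ln\Lambda}$. No restricted strong convexity, incoherence or complementarity is assumed.

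## 1. Introduction

When a learning problem has more features than fit in memory, the main cost of training is the number of scans over the features. Tan, Tsang and Wang (2014) designed FGM for this setting. It alternates a *worst-case analysis*, which returns the $B$ features of largest score, with a small multiple kernel learning subproblem. Their main theorem says that, if both steps are solved exactly, the iterates converge to a global optimum of a convex semi-infinite program (SIP). It gives no rate.

A rate follows from other work. The regularizer of FGM is the square of the $k$-support norm $\|\cdot\|_B$ of Argyriou et al. (2012), and FGM is a fully corrective Frank–Wolfe method (Holloway, 1974). The analyses of such methods (Zhang et al., 2012; Jaggi, 2013; Liu et al., 2016) bound the excess of the objective over that of $w$ by
$$O\big(\Lambda\|w\|_B^2/t\big).\tag{1}$$
Here $\Lambda$ is the smoothness constant of the loss on $B$ features. To our knowledge, (1) is the best dimension-free bound known for FGM on general data.

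Two issues remain. First, (1) stops rewarding a larger $B$ once $B$ reaches the number of nonzeros of $w$, although taking many features per scan is the purpose of FGM. Second, accelerated proximal gradient methods attain $O(1/t^2)$, but they update all features and their constant involves the whole data matrix. It is natural to ask whether feature generation has to give up this acceleration. We show that it does not, and make the following contributions.

- We replace (1) by the two-term bound in the abstract (Theorem 1). Up to constants it is never worse than (1). For an $s$-sparse $w$, it is better by a factor of at least $\min\{t/\ln t,\ B/s\}$.
- We prove a linear rate with time scale $\sqrt{\Lambda\ln(e\Lambda)}+\Lambda s/B$, down to a level that depends only on the optimal weights beyond the $s$ largest (Theorem 2).
- We show that both terms of Theorem 1, and the factor $\sqrt\Lambda$ in Theorem 2, are necessary (Theorem 3).

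The upper bounds cover group features and both the squared hinge and logistic losses. Section 2 states the problem. Section 3 recalls the algorithm and proves the upper bounds, and Section 4 gives the lower bounds. Section 5 discusses related studies and Section 6 concludes.

## 2. The Adaptive Feature Scaling Problem

The data are $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{\pm1\}$. The coordinates are split into $m\ge B$ disjoint groups, which we simply call features. In plain feature selection each group is a single coordinate. We write $w_j$ for the $j$th block of $w$, $\|\cdot\|$ for the Euclidean norm, and $\|w\|_1=\sum_j\|w_j\|$. The *tail* $\omega_s(w)$ is this sum with its $s$ largest terms removed.

### 2.1 Minimax and Primal Forms

Let $c_j(\alpha)=\sum_i\alpha_iy_ix_{ij}$ and $\mathcal D=\{d\in[0,1]^m:\sum_jd_j=B\}$. The SIP of Tan et al. is
$$\theta^*=\min_{\alpha\in\mathcal A}\max_{d\in\mathcal D}f(\alpha,d),\qquad f(\alpha,d)=q(\alpha)+\tfrac12\sum_jd_j\|c_j(\alpha)\|^2.\tag{2}$$
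They allow $\sum_jd_j\le B$, which gives the same problem because $f$ is nondecreasing in $d$.

For the squared hinge loss with parameter $C$, we have $q(\alpha)=\|\alpha\|^2/(2C)-\sum_i\alpha_i$ and $\mathcal A=\{\alpha\ge0:y'\alpha=0\}$. For the logistic loss, $q$ is a sum of negative binary entropies and $\mathcal A$ also requires $\alpha_i\le C$. Our upper bounds use only that $\mathcal A$ is closed and convex, and that $q$ is continuous and $(1/C)$-strongly convex on $\mathcal A$.

The primal objective is $P(w)=\operatorname{Loss}(w)+\frac12\|w\|_B^2$, where
$$\operatorname{Loss}(w)=\sup_{\alpha\in\mathcal A}\Big\{-q(\alpha)-\sum_j\langle c_j(\alpha),w_j\rangle\Big\},\qquad \|w\|_B^2=\min_{d\in\mathcal D}\sum_j\frac{\|w_j\|^2}{d_j}.\tag{3}$$
The first quantity is the training loss with the offset minimized out. From $d_j\le 1$ and the Cauchy–Schwarz inequality,
$$\max\{\|w\|^2,\ \|w\|_1^2/B\}\le\|w\|_B^2.\tag{4}$$
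If $w$ has at most $B$ nonzero blocks, then $\|w\|_B=\|w\|$. Finally, with $X_S$ the columns of the data matrix that belong to the features in $S$, put
$$L=\max_{|S|=B}\|X_S\|_{\rm op}^2,\qquad\Lambda=\max\{1,4CL\}.$$
Then $\sum_jd_j\|c_j(\alpha)\|^2\le L\|\alpha\|^2$ for all $d\in\mathcal D$ and $\alpha\in\mathbb R^n$.

### 2.2 Three Elementary Facts

First, (3) gives weak duality:
$$P(w)\ge-\max_{d\in\mathcal D}f(\alpha,d)\qquad\text{for all }w\text{ and all }\alpha\in\mathcal A.\tag{5}$$

Second, let $\bar\alpha$ minimize $f(\cdot,d)$ over $\mathcal A$. The function $f(\cdot,d)$ is a convex function plus the quadratic form appearing below. Hence for all $\alpha\in\mathcal A$,
$$f(\alpha,d)\ge f(\bar\alpha,d)+\frac{\|\alpha-\bar\alpha\|^2}{2C}+\frac12\sum_jd_j\|c_j(\alpha-\bar\alpha)\|^2.\tag{6}$$
Put $\bar w_j=d_jc_j(\bar\alpha)$. Expanding the last sum in (6) shows that $\bar\alpha$ attains the supremum in $\operatorname{Loss}(\bar w)$, so $P(\bar w)\le-f(\bar\alpha,d)$. We fix a saddle point $(\alpha^*,d^*)$ of (2) and set $w_j^*=d_j^*c_j(\alpha^*)$. By (5), $w^*$ minimizes $P$ and $P(w^*)=-\theta^*$.

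Third, let $r\in\mathbb R_+^m$ have $B$th largest entry $\tau$, and let $v$ maximize $\sum_jv_jr_j^2$ over $\mathcal D$. Then $v_j=1$ when $r_j>\tau$, and $v_j=0$ when $r_j<\tau$. Every $d\in\mathcal D$ has $\sum_j(v_j-d_j)=0$, and therefore
$$\sum_j(v_j-d_j)r_j^2=\sum_j|v_j-d_j|\,|r_j^2-\tau^2|.\tag{7}$$

## 3. Convergence of Feature Generation

### 3.1 The Algorithm

> **Algorithm 1 (FGM; Tan et al., 2014).** Start from $\alpha_0=C\mathbf 1$. For $t=1,2,\dots$:
>
> 1. *Worst-case analysis.* Let $S_t$ consist of $B$ features with the largest scores $\|c_j(\alpha_{t-1})\|$, breaking ties arbitrarily. The *cut* $v_t$ is the indicator vector of $S_t$.
> 2. *Subproblem.* Compute $\theta_t=\min_{\alpha\in\mathcal A}\max_{h\le t}f(\alpha,v_h)$ and its minimizer $\alpha_t$.

We let the algorithm run forever, since its values no longer change once it has converged. By the minimax theorem there is $d^t\in\operatorname{conv}\{v_1,\dots,v_t\}$ such that $\alpha_t$ minimizes $f(\cdot,d^t)$ and $f(\alpha_t,d^t)=\theta_t$. The classifier $w^t_j=d^t_jc_j(\alpha_t)$ uses at most $Bt$ features and satisfies $P(w^t)\le-\theta_t$.

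At iteration $t$, write $r_j=\|c_j(\alpha_t)\|$ and let $\tau_t$ be the $B$th largest score. Define the progress and the gap by
$$\Delta_t=\theta_{t+1}-\theta_t\ge0,\qquad G_t=f(\alpha_t,v_{t+1})-\theta_t.$$
Fix a comparison vector $w$ and an integer $0\le s\le B/2$, and put
$$a_j=\|w_j\|,\qquad \beta=\frac{\omega_s(w)}{\sqrt B},\qquad\varepsilon_t=-\theta_t-P(w),\qquad\mu_t=\sum_{j\notin S_{t+1}}a_j.$$
The errors $\varepsilon_t$ are nonincreasing, and $\varepsilon_t\le G_t$ by (5).

### 3.2 Analysis of One Iteration

The first lemma refines the usual Frank–Wolfe step. Its curvature term involves only the gap and the threshold $\tau_t$.

**Lemma 1.** $G_t^2\le2\Lambda\Delta_t\,(G_t+B\tau_t^2)$.

*Proof.* Assume $G_t>0$. Write $v=v_{t+1}$, $d=d^t$, $z=\alpha_{t+1}-\alpha_t$ and $U=G_t+B\tau_t^2$. For $\gamma\in[0,1]$, the point $\tilde d=(1-\gamma)d+\gamma v$ is a mixture of cuts, so $\theta_{t+1}\ge f(\alpha_{t+1},\tilde d)$. Expanding the squares and applying (6) to $f(\cdot,d)$ gives
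$$\Delta_t\ge\gamma G_t+\frac{\|z\|^2}{2C}+\gamma\sum_j(v_j-d_j)\langle c_j(\alpha_t),c_j(z)\rangle+\frac12\sum_j\tilde d_j\|c_j(z)\|^2.$$
By (7), $\sum_j|v_j-d_j|r_j^2\le2G_t+2B\tau_t^2=2U$. Also $\sum_j|v_j-d_j|\,\|c_j(z)\|^2\le2L\|z\|^2$. The Cauchy–Schwarz inequality now yields
$$\Delta_t\ge\gamma G_t+\frac{\|z\|^2}{2C}-2\gamma\sqrt{LU}\,\|z\|\ge\gamma G_t-\frac{\Lambda}{2}\gamma^2U.$$
Take $\gamma=G_t/(\Lambda U)\le1$. ∎

Call a vector $u$ *$\gamma$-admissible at time $t$* if $u=\gamma v_{t+1}+\sum_{h\le t}\lambda_hv_h$, where $\lambda_h\ge0$, $\gamma>0$ and $\gamma+\sum_h\lambda_h\le1$.

**Lemma 2.** (i) If $u$ is $\gamma$-admissible at time $t$, then, with $0/0=0$,
$$\varepsilon_t\le\gamma G_t+\tau_t\mu_t+\frac12\sum_ja_j^2\Big(\frac{v_{t+1,j}}{u_j}-1\Big).\tag{8}$$
(ii) If $\varepsilon_t\ge0$, then $\sqrt B\,\tau_t\le4\beta+2\sqrt{G_t}$.

*Proof.* Each old cut satisfies $\frac12\sum_jv_{h,j}r_j^2\le\theta_t-q(\alpha_t)$, and the right side is nonnegative. The new cut exceeds this bound by $G_t$. Hence $q(\alpha_t)+\frac12\sum_ju_jr_j^2\le\theta_t+\gamma G_t$. By (3) and (4), we also have $-P(w)\le q(\alpha_t)+\sum_j(a_jr_j-a_j^2/2)$. Combining the two,
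$$\varepsilon_t\le\gamma G_t+\sum_j\Big(a_jr_j-\tfrac12a_j^2-\tfrac12u_jr_j^2\Big).\tag{9}$$

(i) For $j\in S_{t+1}$, use $a_jr_j-u_jr_j^2/2\le a_j^2/(2u_j)$. For the other features, use $r_j\le\tau_t$.

(ii) Write $\tau=\tau_t$ and $v=v_{t+1}$. Every feature satisfies
$$a_jr_j-\tfrac12a_j^2-\tfrac12v_j(r_j^2-\tau^2)\le\min\{a_j\tau,\ \tau^2/2\}.$$
Indeed, if $v_j=0$ then $r_j\le\tau$, and the left side is at most $a_j\tau-a_j^2/2$. If $v_j=1$ then $r_j\ge\tau$, and the left side equals $\tau^2/2-(r_j-a_j)^2/2$. The inequality follows in both cases.

Use the bound $\tau^2/2$ for the $s$ largest $a_j$ and the bound $a_j\tau$ for the rest. Then (9), with $\gamma=1$ and $u=v$, gives
$$0\le G_t-(B-s)\tau^2/2+\tau\,\omega_s(w).$$
Thus $B\tau^2/4\le G_t+\beta\sqrt B\,\tau$. Solving this quadratic inequality proves (ii). ∎

When the comparison vector is optimal, a small error forces the cuts to cover most of its weight.

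**Lemma 3.** If $w=w^*$, then $\|\alpha_t-\alpha^*\|^2\le2C\varepsilon_t$, and
$$\sum_ja_j^2(1-d_j^t)\le2\varepsilon_t+4\beta^2,\qquad\mu_t\le2\omega_s(w)+s\tau_t+\sqrt{2s\varepsilon_t}.$$

The proof is in Appendix A.

### 3.3 Analysis of Consecutive Iterations

The speed-up comes from the last sum in (8). It can be large at one iteration. However, a feature that enters a cut is constrained in all later subproblems, so its total contribution over many iterations is limited. The next lemma makes this precise.

**Lemma 4.** Assume that $s=0$ or $w=w^*$, and let $\eta>0$. Suppose that $\eta<\varepsilon_t\le2\eta$ for $t=t_0,\dots,t_0+N-1$, and that $\varepsilon_{t_0+N}\ge0$. Put $\delta=s/B+\beta^2/\eta$. Then
$$N\le4\cdot10^4\,\Lambda\delta+24\sqrt{\Lambda M\ell/\eta}\tag{10}$$
for each of the following choices:

- (a) $M=\|w\|^2$ and $\ell=\ln(e\min\{N,68\Lambda\})$;
- (b) $M=5\eta$ and the same $\ell$, provided that $w=w^*$;
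- (c) $M=\|w\|^2$ and $\ell=1$, provided that $\eta\ge4\|w\|^2\ln(eN)$.

*Proof.* All sums over $t$ run over these $N$ iterations. We have $\sum_t\Delta_t\le2\eta$ and $G_t>\eta$.

*Step 1: the case $\eta<4\beta^2$.* Lemma 2(ii) gives $B\tau_t^2\le32\beta^2+8G_t$. By Lemma 1,
$$2\Lambda\Delta_t\ge\frac{G_t^2}{9G_t+32\beta^2}\ge\frac{\eta^2}{68\beta^2}.$$
Summing gives $N\le272\Lambda\beta^2/\eta$, which implies (10).

*Step 2: reduction to a charge per feature.* From now on let $\eta\ge4\beta^2$. Lemma 2(ii) gives $\sqrt B\,\tau_t\le4\sqrt{G_t}$, and then Lemma 1 gives $G_t\le34\Lambda\Delta_t$. Hence
$$N\eta\le\sum_tG_t\le68\Lambda\eta.$$
In particular $N\le68\Lambda$. We fix $\gamma=N/(272\Lambda)\le1/4$.

We have $\mu_t\le2\omega_s(w)+s\tau_t+2\sqrt{s\eta}$. This is trivial when $s=0$, and it follows from Lemma 3 otherwise. By the inequality of arithmetic and geometric means,
$$\tau_t\mu_t\le8\beta\sqrt{G_t}+\frac{16s}{B}G_t+8\sqrt{\frac{s\eta G_t}{B}}\le\frac\eta4+144\,\delta\,G_t.$$
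For each $t$, choose a vector $u^{t+1}$ that is $\gamma$-admissible at time $t$. Summing (8) gives $N\eta\le N\eta/4+68\Lambda\eta(\gamma+144\delta)+\Pi$, that is,
$$\frac{N\eta}2\le9792\,\Lambda\delta\eta+\Pi,\tag{11}$$
where
$$\Pi=\frac12\sum_ja_j^2\pi_j,\qquad\pi_j=\sum_t\Big(\frac{v_{t+1,j}}{u_j^{t+1}}-1\Big).$$

*Step 3: moving averages, for (a) and (b).* Set $u^{t_0}=d^{t_0}$ and $u^{t+1}=(1-\gamma)u^t+\gamma v_{t+1}$. These vectors are admissible. Whenever $u_j^t>0$,
$$\frac{v_{t+1,j}}{u_j^{t+1}}-1=\frac{1-\gamma}{\gamma}\Big(1-\frac{u_j^t}{u_j^{t+1}}\Big)\le\frac{1-\gamma}\gamma\,\ln\frac{u_j^{t+1}}{u_j^t},\tag{12}$$
and the right side telescopes. We claim that
$$\pi_j\le2(1-d_j^{t_0})\ln(eN)/\gamma.\tag{13}$$

If $d_j^{t_0}\ge1/2$, then (12) gives $\pi_j\le\gamma^{-1}\ln(1/d_j^{t_0})\le2(1-d_j^{t_0})/\gamma$.

Now let $d_j^{t_0}<1/2$. The terms of $\pi_j$ equal $-1$ until the first time $t_1$ with $j\in S_{t_1+1}$, so we may assume that $t_1$ exists. The term at $t_1$ is at most $1/\gamma$. We have $u_j^{t_1+1}\ge\gamma$, and $u_j$ grows by at most $\gamma$ per step. Its final value is therefore at most $Nu_j^{t_1+1}$, and by (12) the later terms sum to at most $(\ln N)/\gamma$. Thus $\pi_j\le\ln(eN)/\gamma$, which proves (13).

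The sum $\sum_ja_j^2(1-d_j^{t_0})$ is at most $\|w\|^2$. If $w=w^*$, Lemma 3 also bounds it by $4\eta+4\beta^2\le5\eta$. In both cases $\Pi\le M\ell/\gamma$, and (11) becomes
$$N\le19584\,\Lambda\delta+\frac{544\,\Lambda M\ell}{N\eta}.$$
An inequality $N\le x+y/N$ with $x,y\ge0$ implies $N\le x+\sqrt y$. This proves (a) and (b).

*Step 4: uniform averages, for (c).* Take instead
$$u^{t+1}=\gamma v_{t+1}+\frac1{2N}\sum_{h=t_0+1}^tv_h.$$
The first appearance of $j$ in a new cut contributes at most $1/\gamma$ to $\pi_j$. Its $(i+1)$th appearance contributes at most $2N/i$. Therefore
$$\Pi\le\frac{\|w\|^2}{2}\Big(\frac1\gamma+2N\ln(eN)\Big)\le\frac{136\,\Lambda\|w\|^2}{N}+\frac{N\eta}4.$$
Now (11) gives $N\le39168\,\Lambda\delta+544\,\Lambda\|w\|^2/(N\eta)$, and (c) follows as before. ∎

### 3.4 Convergence Rates

Let $\ell_t=1$ if $\Lambda\ge t^2\ln(et)$, and let $\ell_t=\ln(et)$ otherwise.

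**Theorem 1.** There is an absolute constant $\kappa$ such that, on every dataset, for every $t\ge2$ and every $w$, Algorithm 1 satisfies
$$P(w^t)-P(w)\ \le\ -\theta_t-P(w)\ \le\ \kappa\Lambda\Big(\frac{\ell_t\|w\|^2}{t^2}+\frac{\|w\|_1^2}{Bt}\Big).$$
For $w=w^*$, the right side bounds both $\theta^*-\theta_t$ and $\|\alpha_t-\alpha^*\|^2/(2C)$.

*Proof.* Let $x=\varepsilon_t$, and assume $x>0$. Put $\eta_k=2^{k-1}x$ for $k\ge0$. Split the iterations $1,\dots,t-1$ into runs according to the interval $(\eta_k,2\eta_k]$ that contains their error.

Apply Lemma 4(a) with $s=0$ to each run. Since $\sum_k1/\eta_k=4/x$ and $\sum_k\eta_k^{-1/2}\le5/\sqrt x$,
$$\frac t2\le t-1\le1.6\cdot10^5\,\frac{\Lambda\|w\|_1^2}{Bx}+120\sqrt{\frac{\Lambda\ell\|w\|^2}{x}}\tag{14}$$
with $\ell=\ln(et)$. If $x\ge8\|w\|^2\ln(et)$, then Lemma 4(c) applies to every run, and (14) holds with $\ell=1$.

One of the two terms in (14) is at least $t/4$, and this gives the claim with $\kappa=10^6$. The only case not yet covered is $\ell_t=1$ and $x<8\|w\|^2\ln(et)$. There $x<8\Lambda\|w\|^2/t^2$ directly. The last assertion follows from Lemma 3. ∎

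By (4), Theorem 1 implies (1) up to a constant. It also compares FGM with the best sparse classifier.

**Corollary 1.** If $w$ has at most $s\le B$ nonzero blocks, then for $t\ge2$,
$$P(w^t)\le\operatorname{Loss}(w)+\tfrac12\|w\|^2+\kappa\Lambda\|w\|^2\Big(\frac{\ell_t}{t^2}+\frac{s}{Bt}\Big).$$

*Proof.* Here $\|w\|_B=\|w\|$ and $\|w\|_1^2\le s\|w\|^2$. ∎

**Remark.** Let $K=\Lambda\|w\|^2/\epsilon$. Bound (1) guarantees accuracy $\epsilon$ after $O(K)$ scans, for every $B\ge s$. Corollary 1 needs only $O(\sqrt{K\ln K}+Ks/B)$ scans for large $K$. In particular, when $B\ge s\sqrt K$, the guaranteed number of scans falls to nearly its square root.

**Theorem 2.** There is an absolute constant $\kappa'$ with the following property. For any integer $0\le s\le B/2$, let $T_s=\sqrt{\Lambda\ln(e\Lambda)}+\Lambda s/B$. On every dataset and for every $t\ge\kappa'T_s$,
$$\theta^*-\theta_t\le\|w^*\|^2\exp\Big(-\frac{t}{\kappa'T_s}\Big)+\kappa'\,\frac{\Lambda\,\omega_s(w^*)^2}{Bt}.$$

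*Proof.* Take $w=w^*$ and assume $x=\varepsilon_t>0$. Split the iterations $1,\dots,t$ into runs as in the previous proof. Note that $\ln(68e\Lambda)\le6\ln(e\Lambda)$.

There are $O(1+\ln^+(\|w\|^2/x))$ levels with $\eta_k\le\|w\|^2$, where $\ln^+=\max\{\ln,0\}$. By Lemma 4(b), each of them has a run of length $O(T_s+\Lambda\beta^2/\eta_k)$.

For a level with $\eta_k>\|w\|^2$, apply Lemma 4(a) with $0$ in place of $s$. Since $\|w\|_1^2\le2\omega_s(w)^2+2s\|w\|^2$, the run has length
$$O\big(T_s\|w\|/\sqrt{\eta_k}+\Lambda\beta^2/\eta_k\big).$$
These bounds form geometric series. Hence, for an absolute constant $\kappa_1$,
$$t\le\kappa_1T_s\big(1+\ln^+(\|w\|^2/x)\big)+\kappa_1\Lambda\beta^2/x.$$
Put $\kappa'=4\kappa_1$. If the last term is at least $t/2$, then $x\le\kappa'\Lambda\beta^2/t$. Otherwise,
$$\ln^+(\|w\|^2/x)\ge\frac{t}{2\kappa_1T_s}-1\ge\frac{t}{\kappa'T_s}.$$
Either case gives the claim. ∎

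## 4. Tightness of the Rates

**Theorem 3.** Consider the squared hinge loss, and let $t\ge1$.

(i) For every $B$ and every $C\ge4t$, there is a dataset on which every $w$ with at most $Bt$ nonzeros satisfies
$$P(w)-P(w^*)\ge\frac{\Lambda\|w^*\|_1^2}{64\,Bt}.$$

(ii) Let $k=t+1$. For every $B\ge k$ and every $C\ge2k^2$, there is a dataset with $8C\le\Lambda\le72C$, $\|w^*\|^2\le4k$ and $\omega_k(w^*)\le1$, on which Algorithm 1 satisfies, however ties are broken,
$$P(w^t)-P(w^*)\ge\frac{C}{2k}\ge\frac{\Lambda\|w^*\|^2}{576\,k^2}.$$

The proof is in Appendix B.

Part (i) applies to every method that adds $B$ features per iteration, so no such method can improve the second term of Theorem 1.

In part (ii), $\|w^*\|_1\le2k+1$ for all $B$, so the second term vanishes as $B$ grows. For large $C$ we also have $\ell_t=1$. The first term is therefore sharp for FGM up to a constant.

Finally, take $C=2k^2$, $s=k$ and $B\to\infty$ in part (ii). After $k-1\ge\sqrt\Lambda/12-1$ iterations, the error is still at least $k\ge\|w^*\|^2/4$. Hence the first term of $T_s$ cannot be replaced by $o(\sqrt\Lambda)$.

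## 5. Connections to Related Studies

### 5.1 Relation to Frank–Wolfe Methods

FGM is the fully corrective Frank–Wolfe method for maximizing $\min_\alpha f(\alpha,d)$ over $\mathcal D$. The closest earlier analysis is that of Liu et al. (2016), who study such a method for the $k$-support norm. The line search in Lemma 1 is the standard Frank–Wolfe argument. The improvement over (1) comes from the threshold estimates and from combining many iterations in Lemma 4.

Linear rates on polytopes are known under strong convexity or an error bound (Lacoste-Julien and Jaggi, 2015; Wirth et al., 2024). They involve a geometric constant of the polytope and are proportional to a condition number. Theorem 2 assumes no growth condition and can have a square-root dependence on $\Lambda$. Its linear phase ends at the tail term, however, so it does not imply those results.

The $O(1/t^2)$ rate of Garber and Hazan (2015) requires a strongly convex feasible set. Neither $\mathcal D$ nor the $k$-support ball with $B<m$ is of this kind.

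### 5.2 Connection to Accelerated Methods

The accelerated proximal gradient method (Beck and Teboulle, 2009) has error $O(C\|X\|_{\rm op}^2\|w\|^2/t^2)$, with no control on the sparsity of its iterates. The factor $\|X\|_{\rm op}^2$ can be about $m/B$ times larger than $L$. Theorem 1 obtains the same decay, up to $\ell_t$, with the restricted constant $L$. Its additional term is one that sparsity makes unavoidable.

Garber (2025) designs accelerated Frank–Wolfe variants that exploit complementarity conditions. Asi et al. (2021) and Karmarkar et al. (2026) solve related minimax problems with $\tilde O(\epsilon^{-2/3})$ scans. These are different algorithms, and their guarantees do not bound the iterates of FGM.

### 5.3 Connection to Greedy Selection

Shalev-Shwartz et al. (2010) bound the error of fully corrective selection of one feature at a time by a multiple of $\|w\|_1^2/t$. Liu and Temlyakov (2012) gain a factor $B$ from blocks of size $B$ for incoherent dictionaries. Bounding the unselected scores by the $B$th largest score, as we do in Lemma 2, is a standard device in that literature.

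Telescoping logarithms of moving averages, as in (12), are familiar from online learning (for example, Orseau et al., 2017). The instance in Theorem 3(i) is the usual sparsity obstruction (Jaggi, 2013). The instance in Theorem 3(ii) adapts the chain quadratic of Nesterov (2004).

## 6. Conclusions

We have replaced the global convergence theorem for FGM by explicit, dimension-free rates for the same algorithm. The error consists of an accelerated term and a sparsity term, and both are necessary. The gain over Frank–Wolfe theory in Theorem 1 appears when $B$ is large compared with the effective sparsity $\|w\|_1^2/\|w\|^2$.

As in the original theorem, both steps of the algorithm are assumed to be exact. Our absolute constants are large and have not been optimized. We do not know whether $\ell_t$ can be replaced by $1$ for all $t$, or whether the term $\Lambda s/B$ in Theorem 2 is sharp.

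## Appendix A. Proof of Lemma 3

Let $r_j^*=\|c_j(\alpha^*)\|$, let $\tau^*$ be the $B$th largest of these scores, and write $d=d^t$. We have
$$\theta^*=f(\alpha^*,d)+\tfrac12\sum_j(d_j^*-d_j)(r_j^*)^2.$$
Applying (6) to the first term and (7) to the second gives
$$2\varepsilon_t\ge\frac{\|\alpha_t-\alpha^*\|^2}{C}+\sum_j\Big(d_j\|c_j(\alpha_t-\alpha^*)\|^2+|d_j^*-d_j|\,\big|(r_j^*)^2-(\tau^*)^2\big|\Big).\tag{15}$$
This proves the first assertion.

If $r_j^*>\tau^*$, then $d_j^*=1$ and $a_j=r_j^*$. Otherwise $a_j=d_j^*\tau^*$. In both cases $a_j\ge d_j^*\tau^*$, so $\omega_s(w)\ge(B-s)\tau^*$. Since $s\le B/2$, it follows that
$$B(\tau^*)^2\le4\beta^2,\qquad s\tau^*\le\omega_s(w).$$
In both cases we also have
$$a_j^2(1-d_j)\le|d_j^*-d_j|\,\big|(r_j^*)^2-(\tau^*)^2\big|+d_j^*(\tau^*)^2.$$
Summing over $j$ and using (15) proves the second assertion.

For the third, let $j\notin S_{t+1}$ satisfy $a_j>\tau_t+\tau^*$. Then $d_j^*=1$, $r_j^*=a_j$ and $r_j\le\tau_t$. The $j$th summand in (15) is therefore at least
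$$d_j(a_j-\tau_t)^2+(1-d_j)(a_j-\tau^*)^2\ge(a_j-\tau_t-\tau^*)^2.$$
Let $I$ index the $s$ largest $a_j$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in I\setminus S_{t+1}}a_j\le s(\tau_t+\tau^*)+\sqrt{2s\varepsilon_t}.$$
The features outside $I$ contribute at most $\omega_s(w)$ to $\mu_t$, and $s\tau^*\le\omega_s(w)$. This completes the proof. ∎

## Appendix B. Proof of Theorem 3

All groups are single coordinates, and $\mathbf e_j$ denotes the $j$th unit vector. We specify a dataset by *rows* $z_i\in\mathbb R^m$. Each row yields the two examples $(z_i,+1)$ and $(-z_i,-1)$. By convexity and symmetry, the offset $0$ is optimal, so
$$\operatorname{Loss}(w)=C\sum_i(1-z_i'w)_+^2.$$
The minimizer of $f(\cdot,d)$ is unique, so it gives both examples of row $i$ the same multiplier $\xi_i$. These multipliers minimize
$$\sum_i\Big(\frac{\xi_i^2}{C}-2\xi_i\Big)+\frac12\sum_jd_jc_j^2,\qquad c=2\sum_i\xi_iz_i,\tag{16}$$
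over $\xi\ge0$. In particular, $\xi_i=C$ if $z_i$ vanishes on the support of $d$.

**(i)** Take $m=2Bt$ and the rows $\mathbf e_1,\dots,\mathbf e_m$. Then $L=2$ and $\Lambda=8C$.

The all-ones vector has objective $m^2/(2B)=mt$. So $P(w^*)\le mt$, and (4) gives $\|w^*\|_1\le m$. A vector with at most $m/2$ nonzeros has loss at least $Cm/2$. Its error is therefore at least
$$\frac{Cm}2-mt\ge\frac{Cm}4\ge\frac{\Lambda\|w^*\|_1^2}{64\,Bt}.$$

**(ii)** Use $k$ *chain* features, numbered $1,\dots,k$, and $B$ *filler* features. With $\rho=1/(2CB)$, the rows are
$$\mathbf e_1,\qquad\pm(\mathbf e_i-\mathbf e_{i+1})\quad(1\le i<k),\qquad\rho\sum_{j\text{ filler}}\mathbf e_j.$$
The chain block of $X'X$ is $2\mathbf e_1\mathbf e_1'$ plus four times the Laplacian of a path, so its norm is at most $18$. The filler block has norm $2\rho^2B\le1$, and the two blocks do not interact. Since also $L\ge2$, we get $8C\le\Lambda\le72C$.

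By (16), the multiplier of the last row is
$$\Big(\frac1C+2\rho^2\sum_{j\text{ filler}}d_j\Big)^{-1}\in(0,C].$$
Hence all $B$ fillers always have scores in $(0,1/B]$, including at $\alpha_0$. This has two consequences. A feature with score zero is never selected. Also, the filler weights of $w^*$ sum to at most $1$ in absolute value, so $\omega_k(w^*)\le1$.

We show by induction that $S_1,\dots,S_h$ contain no chain feature beyond $h$. Suppose this holds for some $h\ge0$. At $\alpha_h$, both rows $\pm(\mathbf e_i-\mathbf e_{i+1})$ have multiplier $C$ for every $i>h$, so their contributions to $c$ cancel. Every chain feature $j\ge h+2$ then has score zero and is not in $S_{h+1}$. This completes the induction, and it follows that $w^t_k=0$.

It remains to compare objective values. We use three inequalities. The first holds for all real $x$, the second is Cauchy–Schwarz, and the third uses the choice of $\rho$:
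$$(1-x)_+^2+(1+x)_+^2\ge2+x^2,$$
$$(1-w_1)_+^2+\sum_{i<k}(w_i-w_{i+1})^2\ge\frac{(1-w_k)_+^2}{k},$$
$$C\Big(1-\rho\sum_{j\text{ filler}}w_j\Big)_+^2\ge C-\|w\|\ge C-1-\frac{\|w\|^2}4.$$
Together with (4), they give
$$P(w)-C(2k-1)\ge\frac{C(1-w_k)_+^2}{k}+\frac{\|w\|^2}{4}-1.$$
For the vector that equals $1$ on the chain and $0$ on the fillers, the left side is $k/2$. Hence $\|w^*\|^2\le2k+4\le4k$. Since $w_k^t=0$,
$$P(w^t)-P(w^*)\ge\frac Ck-1-\frac k2\ge\frac C{2k}\ge\frac{\Lambda\|w^*\|^2}{576\,k^2}.\qquad∎$$
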